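# Local Partitioning for Isotonic Regression on Large, Changing Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive partitioning solves isotonic regression with no regret when each group is a union of optimal blocks and each cut is optimal. We remove both hypotheses: starting from any feasible partition, the errors of inexact cuts only add up. Cuts can then be computed locally, and the fit can be maintained while observations are inserted and deleted. After every update the fit is the exact optimum for responses within $\varepsilon$ of the true ones. In any fixed dimension an update takes $\varepsilon^{-2}\,\mathrm{polylog}(n/\varepsilon)$ amortized time, deterministically. The number of observations moved is optimal up to logarithmic factors. The results extend to Lipschitz convex losses.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be observations with responses scaled to $[0,1]$ and covariates in a partially ordered space, typically $\mathbb R^p$ ordered coordinatewise. Write $i\preceq j$ when $x_i\preceq x_j$. Isotonic regression [1] is the problem

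$$\text{minimize } \sum_i(\hat y_i-y_i)^2\quad\text{subject to } \hat y_i\le \hat y_j\ \ \forall\, i\preceq j. \tag{1}$$

We call the level sets of its solution *blocks*. We also treat convex 1-Lipschitz losses $\ell_i$, with fitted values in an arbitrary set $\Theta=\{\theta_1<\dots<\theta_K\}$:

$$\text{minimize } \sum_i\ell_i(\hat y_i)\quad\text{subject to } \hat y_i\le \hat y_j\ \ \forall\, i\preceq j,\qquad \hat y_i\in\Theta. \tag{2}$$

Our bounds depend on $\Theta$ only through $\log K$, so $\Theta$ may consist of all machine numbers.

Luss, Rosset and Shahar [2] solve (1) by repeatedly cutting a group of observations in two. Their main theorem says that an optimal cut of a union of blocks divides no block. Separated observations therefore never have to be rejoined, a property they call *no regret*, and the total time is $O(n^4)$. Both hypotheses are restrictive on large data sets. One new observation can change the blocks, after which the theorem no longer applies to the existing groups. Computing an optimal cut again means reading the whole group.

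Related partitioning methods appear in [3, 4], and [5] extends the theorem to other losses. The algorithms of [6, 7] cut at thresholds chosen by bisection, as we will. Interior point methods are analyzed in [8]. For fixed, polynomially bounded integer data, bisection combined with recent flow algorithms takes time almost linear [9], or even near-linear [10], in the size of the constraint graph. In fixed dimension that size can be made near-linear in $n$ [11]. Applied to changing data, however, all of these methods spend $\Omega(n)$ time on each change.

Special updating methods exist for a complete order [12]. For partial orders, the closest work we know is by Bhore and Chan [13], who maintain a $(1+\varepsilon)$-approximate vertex cover in a bipartite intersection graph of boxes in $\varepsilon^{-7}\mathrm{polylog}\,n$ time per update. This covers the absolute loss with binary responses. It controls the total loss, but gives no guarantee for an individual observation. Individual guarantees are known for the related problem of local densities in a graph under edge updates [14, 15].

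### 1.1 Contribution

Call a fit *$\varepsilon$-exact* for (1) if it is the optimal solution for some responses $y'$ with $\max_i|y_i'-y_i|\le\varepsilon$. Every fitted value is then within $\varepsilon$ of the true one. Call a fit $\varepsilon$-exact for (2) if it is optimal for losses $\ell_i(\theta)-\delta_i\theta$ with all $|\delta_i|\le\varepsilon$.

Theorem 1 extends the no-regret theorem of [2] to arbitrary starting partitions and inexact cuts. From it we derive our main result, Theorem 5: an $\varepsilon$-exact fit can be maintained under arbitrary insertions and deletions of points in $\mathbb R^p$, for fixed $p$, in amortized time

$$O\big(\varepsilon^{-2}\log^4(n/\varepsilon)\,\log^2K\,\log^p n\big),$$

where $K=\lceil1/\varepsilon\rceil$ for problem (1). The theorem also covers every other partial order, at the cost of a dominance search, and changes of response on any constraint graph of bounded degree. To our knowledge these are the first polylogarithmic update bounds for multivariate isotonic regression that control every fitted value. We do not improve the time for solving a single fixed instance.

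Several ingredients are borrowed. Stopping a flow computation at bounded depth and cutting at a thin layer comes from local flow algorithms [16, 17, 18]. Exact optimality for perturbed input is the idea behind fair cuts [19]. Geometric search was used to find augmenting paths in [20, 13]. What is new is the error analysis of the whole recursion, and the potential that turns its bound on total error into a bound at every observation.

Section 2 presents the algorithm and proves convergence. Section 3 shows how to find a cut without reading its group. Section 4 derives the update bounds, Section 5 gives lower bounds, and Section 6 lists open questions.

### Notation

A set $W\subseteq G$ is an *upper set* of $G$ if $i\in W$, $j\in G$ and $i\preceq j$ imply $j\in W$. A *flow* assigns $\lambda_{ij}\ge0$ to the pairs $i\preceq j$ with $i\ne j$. Its net outflow at $i$ is $s_i=\sum_j\lambda_{ij}-\sum_j\lambda_{ji}$, and $s'$ denotes the net outflow of $\lambda'$. A flow is *reduced* if no point both sends and receives. We write $(v)_+=\max(v,0)$. Throughout, $0<\varepsilon<1$, $K\ge2$, and $n\ge2$ bounds the number of observations present at any time. Arithmetic, rounding and evaluation of a loss take unit time.

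## 2 Partitioning Algorithm

We begin with a measure of how far a partition is from optimal. We then define inexact cuts and show that partitioning with them drives this measure down.

### 2.1 Structure

We use three standard facts about (1) [1].

- **(F1)** An isotonic $\hat y$ is optimal if and only if $y-\hat y$ is the net outflow of a flow that joins only points with equal fits.
- **(F2)** The optimal fit is nondecreasing in $y$, and adding a constant to $y$ adds that constant to the fit.
- **(F3)** If $f$ is the optimal fit, then $\{f>c\}$ and $\{f\ge c\}$ are the smallest and largest upper sets $U$ maximizing $\sum_{i\in U}(y_i-c)$.

Each point has a *level* $a_i\in\{1,\dots,K\}$ and *gains* $g_i(0),\dots,g_i(K)$.

- For (1), put $K=\lceil1/\varepsilon\rceil$, $\hat y_i=(a_i-\frac12)/K$ and $g_i(t)=y_i-t/K$.
- For (2), put $\hat y_i=\theta_{a_i}$, $g_i(0)=1$, $g_i(K)=-1$, and otherwise $g_i(t)=\dfrac{\ell_i(\theta_t)-\ell_i(\theta_{t+1})}{\theta_{t+1}-\theta_t}$.

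Let $L$ be the least positive integer with $2^L>3Dn$, where $D=\lceil2(L+1)/\varepsilon\rceil$. Then $L=O(\log(n/\varepsilon))$. Set $z_i(t)=\lfloor Dg_i(t)+\frac12\rfloor$, evaluated only when needed. We have $|z_i(t)|\le D$ and

$$z_i(0)\ge z_i(1)\ge\dots\ge z_i(K),\qquad z_i(0)\ge0\ge z_i(K). \tag{3}$$

A *state* is an isotonic vector of levels $a$ together with a flow $\lambda$ that joins only points on the same level. It is *bounded* if $\lambda$ is integral and reduced and all $|s_i|\le2D$. Any isotonic $a$ with $\lambda=0$ is a bounded state. The upward and downward *defects* of a point are

$$u_i=z_i(a_i)-s_i,\qquad d_i=s_i-z_i(a_i-1).$$

By (3), $u_i+d_i\le0$. For $r\ge0$ define

$$\Phi_r^+=\sum_i(u_i-r)_+,\qquad \Phi_r^-=\sum_i(d_i-r)_+ .$$

The *mirror image* reverses the order, the levels and the flow, and replaces $z_i(t)$ by $-z_i(K-t)$. It preserves (3) and exchanges $u$ with $d$.

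*A state with $\Phi_L^+=\Phi_L^-=0$ gives an $\varepsilon$-exact fit.* Indeed, since $(L+\frac12)/D\le\varepsilon/2$, there are numbers $|\delta_i|\le\varepsilon/2$ with

$$g_i(a_i)+\delta_i\le s_i/D\le g_i(a_i-1)+\delta_i. \tag{4}$$

For (1), put $y_i'=\hat y_i+s_i/D$. Then $\hat y$ is optimal for $y'$ by (F1), and (4) gives $|y_i'-y_i|\le\varepsilon/2+1/(2K)\le\varepsilon$.

For (2), let $v$ be any feasible fit. By (4) and convexity, its perturbed loss exceeds that of $\hat y$ by at least

$$-\frac1D\sum_is_i(v_i-\hat y_i)=\frac1D\sum_{i,j}\lambda_{ij}(v_j-v_i)\ge0 .$$

### 2.2 Partitioning

Fix a *slack* $k\ge0$. Let the *group* $G$ consist of all points whose levels lie in an interval ending at $t$. No flow enters or leaves $G$. A *cut of $G$ at $t$* is an upper set $W$ of $G$ together with a flow $\lambda'$ on $G$, which may join different levels, such that

- **(C1)** $z_i(t)-s_i'\ge k$ for $i\in W$, and $z_i(t)-s'_i\le k$ for $i\in G\setminus W$;
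- **(C2)** $s_i'$ lies between $s_i$ and $z_i(t)-k$ for all $i\in G$.

The *error* $\beta$ of the cut is the amount that $\lambda'$ sends from $G\setminus W$ into $W$. No flow leaves an upper set, so

$$\beta=-\sum_{i\in W}s_i'. \tag{5}$$

By max-flow min-cut duality, the sets $W$ that occur with error zero are exactly the upper sets maximizing $\sum_{i\in W}(z_i(t)-k)$.

A cut is used in one of two ways.

- To *split* (for $t<K$), move $W$ to level $t+1$. Use $\lambda'$ inside $W$, keep the old flow $\lambda$ inside $G\setminus W$, and delete all flow between the two sets.
- To *settle* (when $G$ is the single level $t$), replace $\lambda$ on $G$ by $\lambda'$ and move no point.

Both operations produce a state. In a split, any point above a member of $W$ either belongs to $W$ or already has level at least $t+1$, so the levels stay isotonic.

Let $H=1+\lceil\log_2K\rceil$. Lines 3–6 of Algorithm 1 form a *sweep* of $H$ rounds, one for each $w$ and one for settling.

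---

**Algorithm 1** Partitioning with inexact cuts

**Require:** A bounded state.

1. **while** $\Phi_L^++\Phi_L^->0$ **do**
2. &emsp; Assume $\Phi_L^+>0$, working in the mirror image otherwise. Choose $k\in\{1,\dots,L\}$ with $\Phi_k^+>\frac12\Phi_{k-1}^+$.
3. &emsp; **for** $w=2^{H-2},\dots,2,1$ **do**
4. &emsp;&emsp; For each odd multiple $t<K$ of $w$, find a cut of $\{i:t-w<a_i\le t\}$ at $t$ and split.
5. &emsp; **end for**
6. &emsp; For each level $t$, find a cut of $\{i:a_i=t\}$ at $t$ and settle.
7. **end while**

---

Once the cut at $t$ has been made, the rest of the sweep moves no point into or out of the levels $(t-w,t]$. Points separated by a split are therefore not rejoined during that sweep.

### 2.3 Convergence

The following theorem makes no assumption about the starting groups or the quality of the cuts. It holds for any real numbers $z_i(t)$ satisfying (3).

**Theorem 1** *Let a sweep with slack $k\ge0$ start from any state, and let $B$ be the sum of the errors of its cuts. At the end of the sweep $\Phi_k^+\le B$, and none of the quantities $\Phi_r^+,\Phi_r^-$ with $r\ge0$ has grown by more than $B$.*

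**Proof.** *Step 1: a split with error $\beta$ raises each $\Phi_r^-$, and each $\Phi_r^+$ with $r\le k$, by at most $\beta$.*

Let $F=-\sum_{i\in W}s_i$ be the old flow into $W$. Deleting it lowers net outflows in $G\setminus W$ by $F$ in total. On that set the $u_i$ therefore rise by $F$ in total, and no $d_i$ rises.

For $i\in W$, put $v_i=z_i(t)-s_i'\ge k$. Let $c_i$ be the amount that $\lambda'$ sends to $i$ from outside $W$, so that $\sum_{i\in W}c_i=\beta$. The new net outflow at $i$ is $s_i'+c_i$. The new downward defect is $c_i-v_i\le c_i$, which proves the claim for $\Phi_r^-$.

The new upward defect at $i\in W$ is at most $v_i$, by (3). For $r\le k$, the new contribution of $W$ to $\Phi_r^+$ is thus at most

$$\sum_{i\in W}(v_i-r)=\sum_{i\in W}\big(z_i(t)-s_i-r\big)-F+\beta\le\sum_{i\in W}(u_i-r)_+-F+\beta .$$

Here $u_i$ is the old defect, and we used (5) and $a_i\le t$. The term $-F$ cancels the increase outside $W$.

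*Step 2: settling raises none of these quantities.*

By (C2), each $u_i$ moves toward $k$ without passing it. The sum of the $u_i$ over the level is unchanged. For $r\le k$, decreases of the $u_i$ count fully in $\Phi_r^+$ and increases count at most fully, so $\Phi_r^+$ does not rise. A defect $d_i$ rises only when $u_i$ falls, and afterwards $d_i\le-u_i\le-k\le0$.

*Step 3: at the end, $\Phi_k^+\le B$.*

Let the cut that settles level $t$ have upper set $S$ and error $\beta^*$. By (C1) and (5), the final contribution of this level to $\Phi_k^+$ is

$$\sum_{i\in S}(z_i(t)-k)+\beta^*. \tag{6}$$

For $t=K$ the sum is nonpositive by (3).

For $t<K$, the sweep made exactly one split at $t$. Let it have group $G$, cut $(W,\lambda')$ and error $\beta$. From then on, the points with levels in $(t-w,t]$ are exactly those of $G\setminus W$. In particular $S\subseteq G\setminus W$. A point of $G\setminus W$ that lies above a member of $S$ has final level $t$, so it belongs to $S$. All flow of $\lambda'$ that leaves $S$ must therefore enter $W$. By (C1),

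$$\sum_{i\in S}(z_i(t)-k)\le\sum_{i\in S}s_i'\le\beta .$$

Summing (6) over $t$ counts each error at most once, which gives $\Phi_k^+\le B$.

Steps 1 and 2 bound the growth of every quantity except $\Phi_r^+$ with $r>k$. For these, the final value is at most $\Phi_k^+\le B$. ∎

The no-regret theorem of [2] is the case $K=2$, $k=B=0$. To see this, take a group that is a union of blocks and has mean $c$. By (F1), its own optimal fit is the restriction of the global one. Let $z_i(0),z_i(1),z_i(2)$ be $y_i,\ y_i-c,\ y_i-1$, and start from $a\equiv1$, $\lambda=0$. With optimal cuts all final defects are nonpositive. So $y_i\le c+s_i$ on the lower side and $y_i\ge c+s_i$ on the upper side. By (F1) and (F2), fitting the sides separately gives values at most $c$ and at least $c$, respectively. These fits are jointly feasible, hence optimal. No block is divided, except that one with value exactly $c$ may fall into two parts with that same value.

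To apply Theorem 1, define the *mass* of a group and an error rate by

$$\mu(G)=\sum_{i\in G}(u_i-k+1)_+,\qquad \eta=\frac1{16H(L+1)} .$$

Call a cut *local* if $\lambda'$ is integral and reduced, $|W|\le\mu(G)$ and $\beta\le\eta\,\mu(G)$. Section 3 constructs local cuts. Progress is measured by the potential

$$\Psi=\sum_{r=0}^L(\Phi_r^++\Phi_r^-).$$

**Corollary 2** *With local cuts, Algorithm 1 reaches an $\varepsilon$-exact fit from any bounded state, and all its states are bounded. A sweep that begins with $\Phi_{k-1}^+=\mu$ lowers $\Psi$ by at least $\mu/4$, and its groups have total mass at most $2H\mu$.*

**Proof.** By (C2) and $k\le L\le D$, we have $|s_i'|\le2D$. Deleting part of a reduced flow moves every net outflow toward zero. Hence both operations preserve boundedness.

In a bounded state $\Phi_0^+\le3Dn<2^L$. If no $k$ satisfied line 2, then $\Phi_L^+\le2^{-L}\Phi_0^+<1$, which is impossible for a positive integer.

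The groups of one round are disjoint, and operating on one does not affect the others. Their total mass is at most the value of $\Phi_{k-1}^+$ at the start of the round. By Step 1 above, the round multiplies this value by at most $1+\eta$. Since $(1+\eta)^H<2$, every round has mass at most $2\mu$. Therefore $B\le2\eta H\mu=\mu/(8(L+1))$.

Initially $\Phi_k^+>\mu/2$. By Theorem 1, the sweep changes $\Psi$ by at most

$$-\mu/2+2(L+1)B\le-\mu/4 .$$

As $\mu\ge1$ and $\Psi\ge0$, the algorithm stops. Its fit is $\varepsilon$-exact by Section 2.1. ∎

## 3 Efficient solutions of the subproblems

A group may contain most of the data and still have very small mass. We first show that a truncated flow computation yields a local cut. We then implement it in time governed by the mass.

### 3.1 Network flow problems

Fix a bounded state, a group $G$, a threshold $t$ and a slack $k\in\{1,\dots,L\}$. Given a flow $\lambda'$, call $i\in G$ a *source* if $z_i(t)-k-s_i'$ is positive and a *sink* if it is negative. A point that is not a sink is *full*.

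The residual network on $G$ has a *forward* arc $i\to j$ for each pair $i\preceq j$, $i\neq j$. It has a *backward* arc $j\to i$ whenever $\lambda'_{ij}>0$. Let $h=2\lceil3D/\eta\rceil$.

---

**Algorithm 2** Local cut

1. Set $\lambda'=\lambda$ on $G$.
2. **while** some sink is within distance $h$ of the sources, send one unit along a shortest path from the sources to the sinks.
3. Let $N_r$ be the set of points within distance $r$ of the sources. Choose $r\in\{0,2,\dots,h-2\}$ minimizing $|N_{r+2}\setminus N_r|$.
4. Let $W$ be the smallest upper set of $G$ containing $N_r$.
5. **while** some $j$ receives from a point $i$ and sends to a point $l$, replace one unit on each of $(i,j)$ and $(j,l)$ by one unit on $(i,l)$, or by nothing if $i=l$.

---

**Proposition 3** *Algorithm 2 returns a local cut. It makes at most $\mu(G)$ augmentations and $2\mu(G)$ replacements, and at most $\mu(G)$ points are ever full.*

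**Proof.** Put $b_i=z_i(t)-k-s_i$, so that $b_i\le u_i-k$. There are at most $\sum_i(b_i)_+$ augmentations, and each makes at most one more point full. A full point stays full. The number of full points is therefore at most

$$|\{i:b_i\ge0\}|+\sum_i(b_i)_+=\sum_i(b_i+1)_+\le\mu(G).$$

Each augmentation moves $s'_i$ toward $z_i(t)-k$ at its two endpoints, and line 5 leaves $s'$ unchanged. This gives (C2). By transitivity $N_r\subseteq W\subseteq N_{r+1}$, so $W$ contains every source and no sink. This gives (C1) and $|W|\le\mu(G)$.

Again by transitivity, a shortest path never uses two consecutive forward arcs. So the total amount sent by a point can rise only when a path starts there. The total amount it receives can rise only when a path ends there. After line 2, each point thus sends at most $(s_i)_++(b_i)_+\le3D$.

At that moment, every point outside $W$ that sends into $W$ lies in $N_{r+2}\setminus N_r$. This is the smallest of $h/2$ disjoint sets of full points. Hence

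$$\beta\le3D\cdot\frac{2\mu(G)}h\le\eta\,\mu(G).$$

By (5), line 5 does not change $\beta$.

Finally, sum over all points the smaller of the amounts sent and received. This sum starts at zero, rises by at most two per augmentation, and falls by at least one per replacement. So line 5 produces a reduced flow within $2\mu(G)$ steps. ∎

### 3.2 Large-scale implementation

The residual network is never built. Forward arcs are found by *dominance search*. This stores a set of keyed points under insertions and deletions, and returns a point of least key among those above, or among those below, a query point. Let $Q\ge\log n$ bound the amortized time per operation. In $\mathbb R^p$, dynamic range trees give $Q=O(\log^pn)$ [21].

We keep all observations in a main search structure keyed by level, with a second copy for the mirror image. The flow is stored in adjacency lists.

**Lemma 4** *Given the points of $G$ with $u_i\ge k$, Algorithm 2 and the subsequent split or settling take $O(h\,\mu(G)\,Q)$ time. If the order is instead given by an acyclic constraint graph of maximum degree $\Delta\ge1$, the same holds with $Q=\Delta\log n$.*

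**Proof.** Write $\mu=\mu(G)$. The given points include all those that are initially full.

We run line 2 in Dinic's phases [22]. A phase builds distance layers by breadth-first search until it meets a sink, at distance $q$ say. A depth-first search then advances from each layer to the next. It augments on reaching a sink and discards a point that has no usable arc. After the phase, all sinks are at distance greater than $q$.

There are thus at most $h$ phases, followed by one last breadth-first search to depth $h$. Only full points are scanned or discarded. Every advance is either undone by a discard or lies on an augmenting path, so there are $O(h\mu)$ advances in all. It remains to bound the work of finding arcs.

*Forward arcs.* A point above $i\in G$ belongs to $G$ exactly when its level is at most $t$. The breadth-first search therefore queries the main structure, removing each full point as it is labelled. For the depth-first search, each layer before $q$ gets its own structure, from which discarded points are deleted. From layer $q-1$ we query the main structure, and remove any full point returned, until we obtain a sink or no point of $G$. All structures are restored after the phase. This takes $O(\mu)$ operations per phase and one per advance.

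*Backward arcs.* Scanning a backward arc into a sink ends the breadth-first search or yields an augmentation. The other backward arcs that we scan join two full points, and we keep their number small as follows.

Give each full point a sending copy and a receiving copy. View the positive flows between full points as edges of the resulting bipartite graph. Before each phase we make this graph a forest, by inserting the edges that have appeared since the previous phase one at a time. If an edge closes a cycle, we add and subtract a common amount alternately around the cycle until some edge is empty, and we delete the empty edges. With dynamic trees [23], an insertion, a deletion, or an access to an edge's value takes $O(\log n)$ amortized time.

Cancelling a cycle preserves the amounts sent and received by every point, and it creates no residual arc. Distances therefore do not decrease, and the proof of Proposition 3 is unaffected.

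Each point has at most $2D$ edges initially, and augmentations create at most $h\mu$ edges. So $O(h\mu)$ edges are ever inserted. Each is passed over $O(1)$ times while it awaits insertion. The forest itself has at most $2\mu$ edges, so scanning it takes $O(\mu)$ steps per phase.

*Finishing.* Line 4 takes $O(\mu)$ searches, and line 5 takes $O(\mu)$ list operations. A split rewrites the $O(D\mu)$ edges at $W$ and restores the old flow elsewhere from a log of the changes.

*Constraint graphs.* Only the treatment of forward arcs changes. A constraint path between two points of $G$ stays in $G$. In the breadth-first search and in line 4, we list the points above $i$ by traversing such paths. We stop at the first sink and never traverse a point twice in one search. This takes $O(\Delta\mu)$ steps.

The depth-first search repeatedly asks for a *target* above a point of layer $r$. For $r<q-1$ the targets are the undiscarded points of layer $r+1$. By transitivity, constraint paths to them stay in the region formed by layers $r$ and $r+1$. For $r=q-1$ the targets are the sinks and the region is $G$. In both cases the set of targets only shrinks.

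For each $r$ we keep a dynamic forest of constraint arcs in the region, initially empty. A query finds the root of its point's tree and returns it if it is a target. Otherwise we link the root to a successor not yet marked as exhausted. If there is no such successor, we mark the root as exhausted and detach its children. We repeat until a target is found or the query point is exhausted.

In each forest an arc is linked and detached at most once, and only arcs leaving full points are used. Each point lies in at most three regions. The cost is $O(\Delta\mu\log n)$ per phase and $O(\log n)$ per query. ∎

## 4 Complexity of the partitioning algorithm

An update raises the potential only slightly, and the work of a sweep is proportional to the potential it removes. This gives the main result.

**Theorem 5** *For problem (1) or (2) on any partial order, a deterministic algorithm explicitly maintains an $\varepsilon$-exact fit under any sequence of insertions and deletions, starting from the empty set. In the amortized sense, each update*

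- *changes $O\big(\varepsilon^{-1}\log^2(n/\varepsilon)\log K\big)$ fitted values, and*
- *takes $O\big(\varepsilon^{-2}\log^4(n/\varepsilon)\log^2K\cdot Q\big)$ time.*

*The same bounds hold, with $Q=\Delta\log n$, for replacing responses or losses on a fixed acyclic constraint graph of maximum degree $\Delta$. In that case loading the initial data counts as $n$ updates.*

**Proof.** An inserted point receives no flow. Its level is the least level among the points above it, or $K$ if there are none. By transitivity the levels remain isotonic. A deleted point is removed together with its flow, which is at most $2D$ units. Replacing a response or loss leaves the levels and the flow unchanged.

In each case the state remains bounded, and each $\Phi_r^++\Phi_r^-$ rises by at most $3D$. So $\Psi$ rises by at most $3D(L+1)$. On a fixed graph we start from $a\equiv1$, $\lambda=0$, where $\Psi\le nD(L+1)$. After each update we run Algorithm 1.

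By Corollary 2, over $T$ updates the groups of all sweeps have total mass at most

$$2H\cdot4\cdot3D(L+1)\,T=O(DLHT).$$

Since $|W|\le\mu(G)$, this also bounds the number of points moved.

We store the points in balanced trees ordered by $u_i$ and by $d_i$, with subtree sizes and sums. These give any $\Phi_r^\pm$ in $O(\log n)$ time, so line 2 of Algorithm 1 costs $O(L\log n)$ per sweep. They also list the points with $u_i\ge k$, which we sort into groups in each round. A group with no such point has mass zero. For it, $W=\emptyset$ and $\lambda'=\lambda$ form a local cut, so it is never visited.

By Lemma 4 the total time is $O(DLHT\cdot hQ)$. Now substitute $h=O(DLH)$, $D=O(L/\varepsilon)$, $L=O(\log(n/\varepsilon))$ and $H=O(\log K)$. ∎

The maintained partition also gives exact information about the unperturbed problem.

**Corollary 6** *Let $\hat y$ be the maintained fit for (1), and let $f$ be the optimal fit for the current true responses. After every update:*

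1. *$|\hat y_i-f_i|\le\varepsilon$ for all $i$. In particular, a cut $\{\hat y>c\}$ divides no block whose value differs from $c$ by more than $\varepsilon$.*
2. *The exact value $f_i$ and the block of $i$ are obtained by solving (1) on the set $S=\{j:|\hat y_j-\hat y_i|\le2\varepsilon\}$ alone.*

**Proof.** The first claim follows from (F2). For the second, let $U_1=\{\hat y>\hat y_i+2\varepsilon\}$ and $U_2=U_1\cup S$. Both are upper sets, and the first claim gives

$$U_1\subseteq\{f>f_i\}\subseteq\{f\ge f_i\}\subseteq U_2 .$$

The upper sets between $U_1$ and $U_2$ are exactly the unions of $U_1$ with upper sets of $S$. Apply (F3) with $c=f_i$ to the full problem and to the problem on $S$. The difference between the largest and the smallest maximizer is the same in both, so both solutions take the value $f_i$ on the same set. ∎

Table 1 compares the available update times. For a sense of scale, the worst-case mean squared error of isotonic regression on a lattice of dimension $p\ge2$ is of order $n^{-1/p}$, up to logarithms [24]. Taking $\varepsilon^2$ of that order costs $n^{1/p}\,\mathrm{polylog}\,n$ per update.

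| Method | Time per update | Guarantee |
|---|---|---|
| Rerunning [2] | $O(n^4)$ | exact |
| Rerunning [6, 10, 11] | $n\,\mathrm{polylog}\,n$, expected | exact, for polynomially bounded integer data |
| Vertex cover [13] | $\varepsilon^{-7}\,\mathrm{polylog}\,n$, amortized | total absolute loss, binary responses |
| Theorem 5 | $\varepsilon^{-2}\,\mathrm{polylog}(n/\varepsilon)$, amortized | $\varepsilon$-exact for (1) |

**Table 1:** Cost of one insertion or deletion in fixed dimension.

## 5 Lower-bound examples

Two constructions show that neither the dependence on $\varepsilon$ nor the dominance search can be removed.

### 5.1 Unavoidable regret

**Proposition 7** *Let $m\ge1$ and $0\le\varepsilon<1/(8m+4)$. On a chain of $4m+1$ points, repeatedly changing one response forces any $\varepsilon$-exact fit for (1) to separate and rejoin two sets of at least $2m$ points each, alternately.*

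**Proof.** Let $P$ consist of $m$ ones followed by $m$ zeros. Above it, let $P'$ consist of $m$ ones, a response $c\in\{0,1\}$, and $m$ zeros.

Divide either set into a nonempty prefix and a nonempty suffix. The prefix is all ones or the suffix is all zeros, and the mean of the set lies in $[\frac13,\frac23]$. So the prefix mean exceeds the suffix mean by at least $\frac13>2\varepsilon$. After any perturbation of size $\varepsilon$, each set therefore has a constant fit on its own.

The mean of $P'$ minus that of $P$ is $\pm1/(4m+2)$, and the perturbation cannot change its sign. Hence $P$ and $P'$ are separate blocks when $c=1$, and they form one block when $c=0$. ∎

Each change of $c$ is one deletion and one insertion, and it alters at least $2m$ fitted values. So $\Omega(\min\{n,1/\varepsilon\})$ changes per update are necessary. For $\varepsilon\ge1/n$, the first bound of Theorem 5 is thus optimal for (1) up to logarithmic factors. With $\varepsilon=0$, no explicit fit can be maintained in sublinear time.

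### 5.2 Unavoidable search

**Proposition 8** *Let $\varepsilon<\frac14$. On any partial order, an algorithm that maintains an $\varepsilon$-exact fit for (1) can decide, with two updates, whether a changing set contains a point above a query point.*

**Proof.** Store the set with responses 0, and insert the query point $i$ with response 1. If no stored point is above $i$, the data are isotonic and the optimal fit has $f_i=1$. Otherwise $f_i\le f_j$ for some stored $j$. Since $f\ge0$ and its entries sum to 1, this gives $f_i\le\frac12$. The value $\hat y_i$ distinguishes the two cases. We then delete $i$. ∎

## 6 Conclusion

The no-regret property survives stale groups and inexact cuts, at a price equal to the sum of the cut errors. As a result, partitioning can repair an isotonic fit with work governed by the size of the change, and only polylogarithmically by the size of the data in fixed dimension. The number of observations moved is nearly optimal. The time bound leaves a gap between $\varepsilon^{-1}$ and $\varepsilon^{-2}$. Worst-case update bounds, observations with widely varying weights, and the practical performance of the method remain to be studied.
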